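# The limits of studentization in marginal homogeneity tests with panel data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bugni, Bunting and Ren (2024) test whether the $T$ marginal distributions of a panel coincide by comparing them at $K$ fixed points. Their studentized tests are asymptotically exact at each null distribution with a nonsingular covariance matrix, whatever the value of $T$. We study how far this extends when units are i.i.d. and dependence over time is unrestricted. For large $KT$, the smallest critical value that makes their statistic asymptotically valid uniformly over the null has order between $K^2/\log K$ and $K^2$ when $T=2$. It is $\exp(\Theta(KT\log T))$ when $T\ge3$, and the constant in the exponent tends to $1/2$ as $T\to\infty$. The same bounds hold for the sample size that valid linearly invariant tests need to detect two marginals lying on opposite sides of a grid point. On nested grids with $K_n\to\infty$ and $K_n=o(n)$, however slow the growth, a single null distribution drives the rejection probabilities to one along a subsequence. We also construct a weighted studentized statistic on infinitely many points. Under nonsingularity, it has a pivotal limit for weights $k^{-\beta}$ with $\beta>2$ when $T=2$, and the exponent $2$ cannot be lowered. When $T\ge3$, geometric decay is necessary and fast geometric decay is sufficient. With a ridge term, all nonincreasing summable weights work.

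*Keywords and phrases:* marginal homogeneity, panel data, studentization, permutation tests, uniform validity, lower bounds.

*JEL classification:* C12, C14, C23.

## 1 Introduction

We observe $n$ independent units over $T$ periods. The vectors $X_i=(X_{i,1},\dots,X_{i,T})$ share a distribution $P$ with marginal CDFs $F_1,\dots,F_T$. The hypothesis of *marginal homogeneity* is

$$H_0:\ F_1=F_2=\dots=F_T. \tag{1.1}$$

Bugni, Bunting and Ren (2024), henceforth BBR, test (1.1) on a fixed grid of $K$ points. Their non-studentized permutation test is asymptotically valid for $T=2$ but not for $T\ge3$. Studentization removes this distinction: under a nonsingularity condition, the chi-squared, bootstrap and permutation critical values all give asymptotically exact tests.

These theorems hold $P$ and the grid fixed. In their Remark 2.1, BBR suggest using the whole support as the grid for discrete data with finite support. They also note that no studentization appears to be available for continuous data under general dependence. The next example shows what can happen as the grid is refined.

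**Example 1 (Geometric marginals).** Let $T=3$ and $P(G=k)=2^{-k-1}$ for $k\ge0$. Let $X_i$ equal

$$(G,\,G+1,\,0),\qquad (G,\,0,\,G+1),\qquad\text{or}\qquad (G,\,G,\,G),$$

each with probability $1/3$, independently of $G$. Every coordinate has the law of $G$, so (1.1) holds. BBR's covariance matrix is nonsingular on the grid $\{0,\dots,K-1\}$ for every $K$.

The contrast $2^{x_2}+2^{x_3}-2\cdot2^{x_1}$ equals one on the first two types of path and zero on the third. With probability at least $1-n2^{-K}$, all draws of $G$ are below $K$. The studentized statistic then equals $N/(1-N/n)$ if $N<n$ units are of the first two types. For $n=400$ and $K=15$ it is typically near $800$, against a 5% chi-squared critical value of $43.8$. With $K=\lceil2\log_2n\rceil$, all three studentized tests reject with probability tending to one.

This paper measures the extent of the problem and finds that the distinction between $T=2$ and $T\ge3$ returns. There are four results.

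1. For large $KT$, the smallest uniformly valid critical value is $K^{2-o(1)}$ for $T=2$ and $\exp(\Theta(KT\log T))$ for $T\ge3$ (Theorem 3.1). The chi-squared critical value has order $KT$.
2. No sequence of nested grids with $K_n\to\infty$ and $K_n=o(n)$ preserves even pointwise validity (Theorem 3.2).
3. Studentization on infinitely many points is possible if successive components are downweighted. The required decay is polynomial for $T=2$ and geometric for $T\ge3$, unless the covariance estimator is regularized (Theorem 3.3).
4. Every valid test that is invariant to linear transformations of the contrasts faces the same obstruction. For $T\ge3$, it needs exponentially many units to detect certain alternatives at Kolmogorov distance one (Theorem 4.1).

For $T=2$, BBR's studentized statistic is that of Bhapkar (1966), and its score form is due to Stuart (1955). Quessy and Éthier (2012), Ditzhaus and Gaigall (2022), and Ye, Qiu and Zhang (2027) use infinitely many contrasts with dependent samples, and obtain limits that depend on the unknown distribution. Our weighting of orthonormal components follows the idea of Durbin and Knott (1972). Ridge versions of Hotelling's statistic are well known; see Chen et al. (2011).

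Tail results for multivariate self-normalized sums are available under symmetry (Pinelis, 1994) or bounds on standardized moments (Bertail, Gautherat and Harari-Kermadec, 2008; Jing et al., 2026). Hypothesis (1.1) supplies neither. Chen et al. (2026) study scale-invariant bounds for self-normalized martingales. The device of hiding a mean in a rare event goes back to Bahadur and Savage (1956); see also Romano (2004). Here the contrasts have entries in $\{-1,0,1\}$, and the question is how much these can hide.

The coupling in Example 1 is adapted from Puccetti et al. (2019, Example 2.6 of the arXiv version). They use it to show that three variables with given marginals can have different constant sums, which is impossible for two variables (Simons, 1977). Our exponential lower bound combines a finite version of this coupling with the matrices of Alon and Vũ (1997). To our knowledge, the resulting bounds for tests of (1.1) are new.

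Section 2 sets up the problem and gives the two finite-sample bounds used throughout. Section 3 treats validity, Section 4 treats power, and Section 5 lists what remains open. Proofs are in the appendix.

## 2 The hypothesis testing problem

**Assumption 1.** The vectors $X_1,\dots,X_n$ are i.i.d. with distribution $P$ on $\mathbb R^T$, where $T\ge2$.

Let $\mathbf P_0$ be the set of distributions satisfying (1.1), and fix a level $\alpha\in(0,1)$.

### 2.1 Test statistics

A grid $u_1<\dots<u_K$ divides the line into the cells $(-\infty,u_1],(u_1,u_2],\dots,(u_K,\infty)$, numbered $0,\dots,K$. The *cell path* of $x\in\mathbb R^T$ is the vector $z\in\{0,\dots,K\}^T$ of its cell numbers. Put $d=(T-1)K$, and let $V(x)\in\mathbb R^d$ have coordinates

$$1(x_t\le u_k)-1(x_{t+1}\le u_k),\qquad t<T,\quad k\le K.$$

This *contrast vector* depends only on the cell path. Write $V_i=V(X_i)$, which has mean zero under $H_0$.

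BBR use the vectors $Z_i$ obtained by multiplying the coordinates of $V_i$ at $u_k$ by the square root of the pooled sample frequency of cell $k-1$. Let $\bar Z$ and $\hat\Sigma$ be their sample mean and covariance matrix, with divisor $n$. The studentized statistic is

$$\bar S_n=n\bar Z'\hat\Sigma^-\bar Z,$$

where $\hat\Sigma^-$ is a generalized inverse. The *three studentized tests* of BBR reject when $\bar S_n$ exceeds the $(1-\alpha)$-quantile of, respectively:

- the $\chi^2_d$ distribution;
- the conditional law of $n(\bar Z^*-\bar Z)'\hat\Sigma^-(\bar Z^*-\bar Z)$, where $\bar Z^*$ is the mean of $n$ draws with replacement from $Z_1,\dots,Z_n$;
- the conditional law of $\bar S_n$, recomputed after the periods of each unit are permuted uniformly and independently.

All three are asymptotically exact at each fixed $P\in\mathbf P_0$ that satisfies the following condition (BBR, Theorems 3.1–3.3).

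**Assumption 2.** The matrix $\operatorname{Var}(V_i)$ is positive definite, and cells $0,\dots,K-1$ have positive probability.

The linear functions of $V(x)$ form the $d$-dimensional space

$$\mathcal G=\Big\{g(x)=\sum_{t=1}^Tf_t(x_t):\ \text{each }f_t\text{ is constant on cells},\ \sum_{t=1}^Tf_t\equiv0\Big\}.$$

We work with the score form of the statistic,

$$Q_n=\Big(\sum_iV_i\Big)'\Big(\sum_iV_iV_i'\Big)^-\Big(\sum_iV_i\Big)=\max_{g\in\mathcal G}\sum_{i=1}^n\big\{2g(X_i)-g(X_i)^2\big\}. \tag{2.1}$$

By Lemma A.1,

$$\bar S_n=\frac{Q_n}{1-Q_n/n}\qquad\text{whenever }Q_n<n. \tag{2.2}$$

Call a unit a *stayer* if its cell path is constant. Each summand in (2.1) is at most one, and stayers contribute zero. Thus $Q_n<n$ whenever the sample contains a stayer.

### 2.2 Finite-sample behavior under the null hypothesis

Let $a_r$ be the largest absolute value of an entry in the inverse of a nonsingular $r\times r$ matrix with entries in $\{0,1\}$. Alon and Vũ (1997) prove that $a_r=r^{(1/2+o(1))r}$ as $r\to\infty$. Put $\rho_T=\max\{T-1,a_{T-1}\}$, and define

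$$m(K,T)=\begin{cases}\lfloor K^2/(20\log_2K)\rfloor,&T=2,\ K\ge2,\\ \lfloor\rho_T^K/d\rfloor,&T\ge3,\end{cases}\qquad \kappa(K,T)=\begin{cases}K,&T=2,\\ (2T)^{(d+1)/2},&T\ge3.\end{cases}$$

We omit the arguments when they are clear. A distribution on cell paths is identified with one on $\mathbb R^T$ by choosing a point in each cell.

**Theorem 2.1.** Let Assumption 1 hold.

(a) For every $n$, every $P\in\mathbf P_0$ and every $x\ge0$,
$$P\big(Q_n>13\kappa(6d+x)\big)\le e^{-x}.$$
In particular, $E_P[Q_n]\le91\kappa d$.

(b) Suppose $d$ exceeds a sufficiently large absolute constant. There are a distribution $R$ on cell paths with equal marginals, and a set $\mathcal A$ of at most $d$ cell paths, such that for every $n\le m$ the following event has probability at least $1-1/d$ under $R$:
$$\text{all observed paths lie in }\mathcal A,\text{ and the distinct ones have linearly independent contrast vectors.} \tag{2.3}$$

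On the event (2.3), some $g\in\mathcal G$ equals one at every unit, so $Q_n=n$. A null sample of size $m$ can therefore look like a noiseless violation of $H_0$.

**Remark 2.1 (Stationarity).** Suppose that $(X_{i,1},\dots,X_{i,T-1})$ and $(X_{i,2},\dots,X_{i,T})$ have the same law. Their cell paths form a two-period null panel with $(K+1)^{T-1}$ states, whose space of contrasts contains $\mathcal G$. Part (a) then gives $E_P[Q_n]\le91(K+1)^{2(T-1)}$. Exponential growth in $K$ thus requires distributions that are marginally homogeneous without being stationary.

## 3 Critical values and validity of inference

### 3.1 A fixed grid

The smallest uniformly valid asymptotic critical value is

$$c^*(K,T)=\inf\Big\{c:\ \limsup_{n\to\infty}\ \sup_{P\in\mathbf P_0}P(\bar S_n>c)\le\alpha\Big\}.$$

Put $\bar m=13\kappa\,(6d+\log(1/\alpha))$.

**Theorem 3.1.** Let Assumption 1 hold, and let $d\ge d_0(\alpha)$, a sufficiently large constant depending only on $\alpha$.

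(a) $m/4\le c^*(K,T)\le\bar m$.

(b) Each of the three studentized tests $\phi_n$ satisfies
$$\liminf_{n\to\infty}\ \sup_{P\in\mathbf P_0}E_P[\phi_n]\ge1-2/d.$$

Both statements remain true if the suprema are restricted to distributions satisfying Assumption 2.

For $T=2$, the bounds in (a) differ by a factor of order $\log K$. For $T\ge3$, the Alon–Vũ theorem and $\rho_T\ge2$ give $\log\rho_T\asymp T\log T$. Hence $\log c^*(K,T)\asymp KT\log T$ for large $d$. Moreover,

$$\log c^*(K,T)=\big(\tfrac12+o(1)\big)KT\log T\qquad\text{as }T\to\infty,\text{ uniformly in }K\ge1. \tag{3.1}$$

This includes binary panels, for which $K=1$.

### 3.2 Growing grids

The unfavorable distributions in Theorem 3.1 change with $n$. Once the grid grows, a single distribution suffices. Fix any sequence of distinct real numbers $u^1,u^2,\dots$, and let $\mathcal U_k=\{u^1,\dots,u^k\}$. Let $\mathbf P_0^+$ be the set of null distributions that satisfy Assumption 2 on every $\mathcal U_k$.

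**Theorem 3.2.** Let Assumption 1 hold, fix $T\ge2$, and let $K_n\to\infty$ with $K_n=o(n)$. There is a $P\in\mathbf P_0^+$ with continuous marginal CDFs such that each of the three studentized tests, computed on $\mathcal U_{K_n}$, satisfies
$$\limsup_{n\to\infty}E_P[\phi_n]=1.$$

BBR's restriction to a fixed grid therefore cannot be replaced by a slow-growth condition without further assumptions on $P$.

### 3.3 Infinitely many points

Infinitely many points can nevertheless be used if later points receive less weight. Let $Q_{n,k}$ be (2.1) computed on $\mathcal U_k$, with $Q_{n,0}=0$. It is nondecreasing in $k$ and at most $n$. For summable weights $w_1\ge w_2\ge\dots>0$, define

$$W_n=\sum_{k\ge1}w_k(Q_{n,k}-Q_{n,k-1})=\sum_{k\ge1}(w_k-w_{k+1})Q_{n,k}. \tag{3.2}$$

The $k$th increment studentizes the contrasts at $u^k$ after projecting out those at earlier points. The candidate limit is

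$$W=\sum_{k\ge1}w_k\zeta_k,\qquad\zeta_1,\zeta_2,\dots\ \text{i.i.d. }\chi^2_{T-1},$$

whose law does not depend on $P$. We consider two tests. One compares $W_n$ with the $(1-\alpha)$-quantile of $W$, and the other with the $(1-\alpha)$-quantile of its time-permutation distribution.

We also consider a *ridge version*. It adds a diagonal matrix $D_k$ to $\sum_iV_iV_i'$ in the definition of $Q_{n,k}$. The entry of $D_k$ for each coordinate at $u^j$ is $(T-1)j(j+1)$.

**Theorem 3.3.** Let Assumption 1 hold, fix $T$, and let the weights be positive, nonincreasing and summable.

(a) Suppose that $T=2$ and $\sum_kkw_k<\infty$, or that $T\ge3$ and $\limsup_kw_k^{1/k}<(2T)^{-(T-1)/2}$. For every $P\in\mathbf P_0^+$, we have $W_n\overset d\to W$, and the rejection probabilities of both tests tend to $\alpha$.

(b) Suppose that $T=2$ and $\limsup_kk^2w_k/\log k=\infty$, or that $T\ge3$ and $\limsup_kw_k^{1/k}>1/\rho_T$. There is a $P\in\mathbf P_0^+$ with continuous marginal CDFs under which, along a subsequence, $W_n\overset p\to\infty$ and both rejection probabilities tend to one.

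(c) For the ridge version, the conclusion of (a) holds for every $T\ge2$ with no further condition on the weights.

Take $w_k=k^{-\beta}$ without the ridge. With two periods, the tests are valid for $\beta>2$ and invalid for $1<\beta<2$. With three or more, they are invalid for every $\beta>1$. For geometric weights, both thresholds in the theorem have the form $T^{-(1/2+o(1))T}$ as $T\to\infty$.

**Remark 3.1.** Part (c) with a dense sequence $(u^k)$ supplies a studentization for continuous data. For $T=2$ and $w_k=(\pi k)^{-2}$, its limit is the classical Cramér–von Mises law for every dependence structure in $\mathbf P_0^+$. The permutation version is also valid in finite samples under time exchangeability, by the usual randomization argument (as in BBR, Theorem 3.4).

## 4 Power analysis

The tests of Section 3.3 are consistent whenever two marginals differ at some $u^k$. In that case some $g$ has $E[2g(X_i)-g(X_i)^2]>0$, so $Q_{n,k}$ grows linearly in $n$, with or without the ridge. Meanwhile $W_n\ge w_kQ_{n,k}$, and the critical values are bounded by (A.3) below. For a dense sequence, this covers every alternative to (1.1).

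We now return to a fixed grid and ask whether another statistic or calibration can avoid the cost in Theorem 3.1. Call a possibly randomized test $\phi(V_1,\dots,V_n)$ *linearly invariant* if it takes the same value on any two possible samples $(V_i)$ and $(AV_i)$ with $A$ nonsingular. This class contains the tests that compare $Q_n$, or the empirical likelihood ratio for $E[V_i]=0$, with a constant or with a quantile from the recentered bootstrap over units.

Consider the alternatives

$$\mathbf P_1=\{P:\ F_1(u_1)=1,\ F_2(u_1)=0\}.$$

Under each of them, every unit crosses $u_1$ between the first two periods.

**Theorem 4.1.** Let Assumption 1 hold, and let $d$ be as in Theorem 2.1(b).

(a) There is a $P_1\in\mathbf P_1$ such that, for every $n\le m$, every linearly invariant test with $\sup_{P\in\mathbf P_0}E_P[\phi]\le\alpha$ satisfies $E_{P_1}[\phi]\le\alpha+1/d$.

(b) The linearly invariant test $1\{Q_n>\bar m\}$ has level $\alpha$ on $\mathbf P_0$ for every $n$. It has power one on $\mathbf P_1$ when $n>\bar m$.

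The sample size that invariant tests need for power $(1+\alpha)/2$ on all of $\mathbf P_1$ therefore obeys the same asymptotic bounds as $c^*$, including (3.1).

This cost comes from invariance. By Hoeffding's inequality, the test that rejects when a coordinate of $n^{-1}\sum_iV_i$ exceeds $\sqrt{2\log(2d/\alpha)/n}$ in absolute value has level $\alpha$. It has power one on $\mathbf P_1$ as soon as $n>2\log(2d/\alpha)$.

## 5 Conclusions

At a fixed distribution and a fixed grid, studentization works for any number of periods. Uniformly over the null, its cost is essentially quadratic in the grid size for two periods and exponential for three or more. The same division governs the weights that an unregularized statistic can place on infinitely many points. These are worst-case results, and they are compatible with BBR's theorems and with good performance in their Gaussian designs.

Three questions remain open. For $T=2$, our bounds leave a factor of $\log K$. Also for $T=2$, Theorem 3.3 does not decide the weights $k^{-2}$ without a ridge. For fixed $T\ge3$, we locate the base of the exponential in $K$ only between $\rho_T$ and $(2T)^{(T-1)/2}$.

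## A Proofs

For $B\subseteq\{1,\dots,T\}$, let $[B]$ be the class of its indicator vector in $\mathbb R^T$ modulo constant vectors. Thus $[B^c]=-[B]$. For a cell path $z$, put

$$\tilde V(z)=\big([\{t:z_t=k\}]\big)_{k=1}^K.$$

Consecutive differences identify the quotient space with $\mathbb R^{T-1}$, and $[\{t:z_t<k\}]=-\sum_{j\ge k}[\{t:z_t=j\}]$. Hence $V$ and $\tilde V$ differ by a fixed linear bijection. A distribution on cell paths has equal marginals exactly when $E[\tilde V]=0$.

### Proof of Theorem 2.1

**Part (a).** Every maximizer $\hat g$ in (2.1) is a least squares fit of the constant one. Therefore

$$Q_n=\sum_i\hat g(X_i)=\sum_i\hat g(X_i)^2. \tag{A.1}$$

*Step 1. Some maximizer satisfies $\|\hat g\|_\infty\le\kappa$, where the supremum is over all paths.*

Use the basis $1(z_t=k)-1(z_T=k)$ of $\mathcal G$, with $t<T$ and $1\le k\le K$. If the resulting design matrix is zero, take $\hat g=0$. Otherwise keep a maximal set of $r\le d$ independent columns, forming an $n\times r$ matrix $A$. Cramer's rule and the Cauchy–Binet formula give the classical identity (see Ben-Tal and Teboulle, 1990)

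$$(A'A)^{-1}A'\mathbf 1=\frac{\sum_I(\det A_I)^2A_I^{-1}\mathbf 1}{\sum_I(\det A_I)^2},$$

where $I$ ranges over sets of $r$ rows with $A_I$ nonsingular. Let $v$ be the values of the retained basis functions at an arbitrary path. It suffices to bound

$$|v'A_I^{-1}\mathbf 1|=\frac1{|\det A_I|}\left|\det\begin{pmatrix}A_I&\mathbf 1\\ v'&0\end{pmatrix}\right|.$$

The denominator is a positive integer. Each row of the bordered matrix has at most $2T$ nonzero entries, all equal to $\pm1$. Hadamard's inequality gives the bound $(2T)^{(d+1)/2}$.

If $T=2$, then $v'$ and each row of $A_I$ contain at most one $+1$ and at most one $-1$. A matrix with such rows is totally unimodular. Expanding along the last column gives the bound $r\le K$.

*Step 2. Concentration.* We use a standard localization argument; compare Liang, Rakhlin and Sridharan (2015). Put $\gamma^2=38(6d+x)$ and $\sigma(g)^2=nE[g(X_1)^2]$. Give $\mathcal G$ the norm

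$$\|g\|=\max\{\|g\|_\infty,\ \sigma(g)/\gamma\}.$$

Its unit ball contains a $1/4$-net with at most $9^d$ points. Define

$$L(g)=\sum_ig(X_i),\qquad\Delta(g,h)=\sum_i\big\{g(X_i)h(X_i)-E[g(X_1)h(X_1)]\big\}.$$

For $g,h$ in the unit ball, both sums have variance at most $\gamma^2$, with independent centered terms bounded by two. By Bernstein's inequality, each exceeds $\gamma^2/4$ in absolute value with probability at most $2e^{-3\gamma^2/112}\le2e^{-\gamma^2/38}$. The probability that this happens at any point or pair of points of the net is at most

$$4\cdot81^de^{-6d-x}\le e^{-x}.$$

Outside this event, approximation by the net gives $\sup|L|\le\gamma^2/4+\frac14\sup|L|$ and $\sup|\Delta|\le\gamma^2/4+\frac12\sup|\Delta|$, with suprema over the unit ball. Hence, for all $g\in\mathcal G$,

$$|L(g)|\le\frac{\gamma^2}3\|g\|,\qquad\sum_ig(X_i)^2\ge\sigma(g)^2-\frac{\gamma^2}2\|g\|^2.$$

*Step 3. Conclusion.* Apply these inequalities to the maximizer from Step 1, and use (A.1). If $\|\hat g\|=\|\hat g\|_\infty$, then $Q_n\le\gamma^2\kappa/3$. Otherwise

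$$\sigma(\hat g)^2/2\le Q_n\le\gamma\,\sigma(\hat g)/3,$$

which gives $Q_n\le2\gamma^2/9$. In both cases $Q_n\le13\kappa(6d+x)$. Integrating the tail gives $E[Q_n]\le13\kappa(6d+1)\le91\kappa d$.

**Part (b), Case 1: $T=2$.** View a cell path $(z_1,z_2)$ as a directed edge. Put

$$\ell=\lceil2\log_2K\rceil,\qquad L=\lfloor K/2\rfloor,\qquad M=\lfloor K/(2\ell)\rfloor.$$

Take one directed route of $L$ edges from a vertex $a$ to a vertex $b$. Add $M$ return routes from $b$ to $a$, each with $\ell$ edges, so that all routes are internally disjoint. This uses at most $K+1$ vertices and at most $K$ edges. Let $\mathcal A$ be the edge set.

To draw from $R$, choose one of the $M$ directed cycles uniformly, and then choose one of its $L+\ell$ edges uniformly. The two marginals agree on each cycle, so they agree under $R$.

Each return edge has probability $p=1/(M(L+\ell))$. For large $K$ we have $m\le ML/2$, so $np\le1/2$. A given return route is fully observed only if $\ell$ distinct units fall on its $\ell$ edges. This has probability at most $(np)^\ell\le K^{-2}$.

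With probability at least $1-1/K$, every return route therefore has an unobserved edge. The observed edges then form a forest. Their incidence vectors, and hence their contrast vectors, are linearly independent.

**Case 2: $T\ge3$.**

*Step 1. A relation among subsets of periods.* We find periods $s,s'$, sets $B_1,\dots,B_{T-1}$ whose classes form a basis, and numbers $c_j\ge0$ such that

$$[\{s\}]+\sum_jc_j[B_j]=0,\qquad\rho:=\sum_{j:\,s'\notin B_j}c_j\ge\rho_T. \tag{A.2}$$

If $\rho_T=T-1$, take $s=s'=1$, $B_j=\{j+1\}$ and $c_j=1$.

Otherwise take a nonsingular $0/1$ matrix $A$ of order $T-1$ with $|(A^{-1})_{j_0s}|=a_{T-1}$. Its columns define sets $B_j\subseteq\{1,\dots,T-1\}$. Their classes form a basis, and $[\{s\}]=\sum_j(A^{-1})_{js}[B_j]$. Whenever the coefficient of $B_j$ is positive, replace $B_j$ by its complement in $\{1,\dots,T\}$. This gives the relation in (A.2) with $c_j=|(A^{-1})_{js}|$. Since $[B_{j_0}]\ne0$, we can choose $s'\notin B_{j_0}$, and then $\rho\ge c_{j_0}=a_{T-1}$.

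*Step 2. Chaining $K$ copies.* Choose permutations $\tau_1,\dots,\tau_K$ of the periods with $\tau_{k+1}(s')=\tau_k(s)$. For $1\le k\le K$ and $1\le j\le T-1$, define the path $z^{k,j}$ by

$$z^{k,j}_t=\begin{cases}k,&t\in\tau_k(B_j),\\ k-1,&t=\tau_k(s')\text{ and }s'\notin B_j,\\ 0,&\text{otherwise.}\end{cases}$$

Give it weight $c_j\rho^{K-k}$. Give weight one to the path $z^*$ that equals $K$ in period $\tau_K(s)$ and zero elsewhere. Let $R$ be the normalized weights, and let $\mathcal A=\{z^{k,j}\}$.

Fix $k\ge1$. Apart from the paths $z^{k,j}$, state $k$ occurs only in period $\tau_k(s)$. For $k<K$, it occurs there in the paths $z^{k+1,j}$ with $s'\notin B_j$, whose total weight is $\rho^{K-k}$. For $k=K$, it occurs there in $z^*$, whose weight is $\rho^0$. The weighted sum of the $k$th blocks of $\tilde V$ is therefore

$$\rho^{K-k}\Big([\{\tau_k(s)\}]+\sum_jc_j[\tau_k(B_j)]\Big)=0.$$

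Thus $R$ has equal marginals.

The vector $\tilde V(z^{k,j})$ equals $[\tau_k(B_j)]$ in block $k$ and vanishes in all later blocks. These $d$ vectors form a block triangular matrix with nonsingular diagonal blocks, so they are independent. Finally, the total weight is at least $\rho^{K-1}\sum_jc_j\ge\rho^K$. The probability of observing $z^*$ is thus at most $m\rho^{-K}\le1/d$. ∎

### Proof of the claims in Example 1

On the stated grid, the cell numbers are $z_t=\min\{x_t,K\}$. The $2K$ paths $(k,k+1,0)$ and $(k,0,k+1)$ with $k<K$ have positive probability. They are the paths $z^{k,j}$ above for $T=3$, with $s=s'=1$ and identity permutations. Their contrast vectors form a basis, so Assumption 2 holds.

The function $2^{z_2}+2^{z_3}-2\cdot2^{z_1}$ belongs to $\mathcal G$. If all draws of $G$ are below $K$, it equals one at the $N$ units that are not stayers. Hence $Q_n=N$, and (2.2) gives the stated value of $\bar S_n$. For $K=\lceil2\log_2n\rceil$, it follows that $\bar S_n/n\overset p\to2$. The critical values are $O(\log n)$ by Lemma A.1(b). ∎

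### Proof of Theorem 3.1

By Theorem 2.1(a), $Q_n\le\bar m$ with probability at least $1-\alpha$ under every null distribution. With (2.2), this gives $c^*\le\bar m$.

For the lower bounds, let $n>m$. Under $P_n$, draw each unit from $R$ with probability $m/(2n)$, and otherwise set it equal to $(0,\dots,0)$. Then $P_n\in\mathbf P_0$. By Chebyshev's inequality, the number $N$ of draws from $R$ lies in $(m/4,3m/4)$ with probability at least $1-8/m$.

Conditionally on such an $N$, these draws satisfy (2.3) with probability at least $1-1/d$. Some $g\in\mathcal G$ then equals one on them and zero on the remaining units, so $Q_n=N<n$. Therefore

$$P_n(\bar S_n>m/4)\ge1-1/d-8/m.$$

We have $m/(Td)\to\infty$ as $d\to\infty$, uniformly over $K$ and $T$. This is immediate for $T=2$. For $T\ge3$, it follows from $T\le d+1$ and from $K\log\rho_T\ge cd$ for an absolute constant $c>0$.

For large $d$, we thus have $8/m\le1/d$, $1-2/d>\alpha$ and $m/4>6Td/\alpha$. The first two inequalities give $c^*\ge m/4$. The first and third, with Lemma A.1(b), give part (b).

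To impose Assumption 2, replace $P_n$ by $(1-n^{-2})P_n+n^{-2}N(0,I_T)$. This null distribution charges every cell path, so it satisfies Assumption 2. The law of the sample changes by at most $1/n$ in total variation. ∎

### Proof of Theorem 3.2

Apply Lemma A.3 with $k_n=K_n$ and

$$m_n=\big\lfloor K_n\min\{\sqrt{K_n},\sqrt{n/K_n}\}\big\rfloor.$$

Its conditions hold because $m_n\to\infty$, $m_n=o(n)$ and $m_n\le K_n^{3/2}$. Along the resulting subsequence, (2.2) gives $\bar S_n>m_n/4$ with probability tending to one. The critical values are $O(K_n)$ by Lemma A.1(b), while $m_n/K_n\to\infty$. ∎

### Proof of Theorem 3.3

A superscript $\pi$ denotes the randomly permuted sample, and $E_\pi$ denotes expectation given the data. By Lemma A.2(b), with or without the ridge,

$$E_\pi[Q^\pi_{n,k}]\le3T(T-1)k,\qquad E_\pi[W_n^\pi]\le3T(T-1)\sum_kw_k. \tag{A.3}$$

The second inequality uses $\sum_kk(w_k-w_{k+1})=\sum_kw_k$. By Markov's inequality, the permutation critical value is bounded by a constant.

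**Parts (a) and (c).**

*Step 1. Finitely many terms.* Fix $J$, and let $\Sigma$ be the covariance matrix of the contrasts on $\mathcal U_J$, ordered as $u^1,\dots,u^J$. It is positive definite. We have

$$n^{-1/2}\sum_iV_i\overset d\to\xi\sim N(0,\Sigma),\qquad n^{-1}\sum_iV_iV_i'\overset p\to\Sigma,\qquad D_J/n\to0.$$

Write $\Sigma=CC'$ with $C$ lower triangular. Jointly for $k\le J$, $Q_{n,k}$ converges in distribution to the sum of squares of the first $(T-1)k$ coordinates of $C^{-1}\xi$. These limits have the joint law of $(\zeta_1+\dots+\zeta_k)_{k\le J}$.

*Step 2. The remaining terms.* To conclude that $W_n\overset d\to W$, it suffices by (3.2) and Markov's inequality to show that

$$\sum_k(w_k-w_{k+1})\sup_nE[Q_{n,k}]<\infty. \tag{A.4}$$

In part (a) with $T=2$, Theorem 2.1(a) gives $E[Q_{n,k}]\le91k^2$. Also $\sum_k(w_k-w_{k+1})k^2=\sum_k(2k-1)w_k<\infty$.

In part (a) with $T\ge3$, the same theorem gives a bound whose $k$th root tends to $(2T)^{(T-1)/2}$. The root test yields (A.4).

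In part (c), $V_i'D_k^{-1}V_i\le\sum_j1/(j(j+1))\le1$. Lemma A.2(a) gives $E[Q_{n,k}]\le6(T-1)k$, so summability of the weights yields (A.4).

*Step 3. The permutation distribution.* Given the data, the vectors $V_i^\pi$ on $\mathcal U_J$ are independent, bounded and centered. By the strong law, their average conditional covariance converges almost surely to $\Omega=E[V_1^\pi V_1^{\pi\prime}]$. The identity permutation alone contributes $\Sigma/T!$, so $\Omega$ is positive definite.

Lindeberg's theorem and Chebyshev's inequality now give Step 1 conditionally on the data, with $\Omega$ in place of $\Sigma$. The first bound in (A.3) gives Step 2. Thus the permutation distribution converges weakly to the law of $W$, almost surely.

The variable $W$ has the independent summand $w_1\zeta_1$. Its CDF is therefore continuous, and strictly increasing wherever it is positive. The permutation quantile consequently converges to that of $W$, and both rejection probabilities tend to $\alpha$.

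**Part (b).** Write $k'=\lfloor k-k^{2/3}\rfloor$. Either hypothesis implies $\limsup_kw_k\,m(k',T)=\infty$. Choose $k_n\to\infty$ along indices on which this product diverges, so slowly that $m_n=m(k_n',T)$ is $o(n)$. Lemma A.3 gives a distribution and a subsequence along which, with probability tending to one,

$$W_n\ge w_{k_n}Q_{n,k_n}>w_{k_n}m_n/4\to\infty.$$

Both critical values are bounded, so both rejection probabilities tend to one along this subsequence. ∎

### Proof of Theorem 4.1

**Part (a).** For paths with $z_1=0$, we may take the coordinates of $\tilde V$ to be $1(z_t=k)$, with $t\ge2$ and $k\ge1$. Let $e_{t,k}$ be the corresponding unit vectors. Paths with $z_1=0$ and $z_2\ne0$ produce every $e_{2,k}$, and every $e_{2,1}+e_{t,k}$ with $t\ge3$. Hence there is a set $\mathcal B$ of $d$ such paths with independent contrast vectors.

Take $R$ and $\mathcal A$ from Theorem 2.1(b). Choose a map $\psi$ from all cell paths to $\mathcal B$ that is injective on $\mathcal A$. The image $P_1$ of $R$ under $\psi$ belongs to $\mathbf P_1$.

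Draw $n\le m$ units from $R$, and apply $\psi$ to obtain a sample from $P_1$. On the event (2.3), the distinct paths in each sample have independent contrast vectors, and $\psi$ matches them bijectively. This matching extends to a nonsingular linear map of $\mathbb R^d$. An invariant test therefore takes the same value on both samples, and

$$E_{P_1}[\phi]\le E_R[\phi]+1/d\le\alpha+1/d.$$

**Part (b).** Invariance follows from (2.1), and the level follows from Theorem 2.1(a). Under $\mathbf P_1$, the contrast $1(x_1\le u_1)-1(x_2\le u_1)$ equals one at every unit. Hence $Q_n=n$. ∎

### Auxiliary results

**Lemma A.1.** (a) Identity (2.2) holds for every sample. (b) If $n\ge6Td/\alpha$, the critical values of the three studentized tests are at most $6Td/\alpha$ for every sample.

*Proof.* (a) If cell $k-1$ is empty, the sample contrasts at $u_k$ repeat those at $u_{k-1}$, or vanish if $k=1$. The design matrices with rows $Z_i'$ and $V_i'$ therefore have the same column space.

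Choose $b$ with $(n^{-1}\sum_iZ_iZ_i')b=\bar Z$, and put $q=\bar Z'b=Q_n/n$. Then $\hat\Sigma b=(1-q)\bar Z$. If $q<1$,

$$\bar Z'\hat\Sigma^-\bar Z=\frac{b'\hat\Sigma b}{(1-q)^2}=\frac q{1-q}.$$

(b) The $\chi_d^2$ distribution has mean $d$. The vector $\sqrt n(\bar Z^*-\bar Z)$ lies in the range of $\hat\Sigma$, with conditional mean zero and covariance $\hat\Sigma$. The bootstrap statistic is thus nonnegative, with conditional mean $\operatorname{rank}\hat\Sigma\le d$. Markov's inequality bounds both quantiles by $d/\alpha$.

By Lemma A.2(b), $Q_n^\pi\le3Td/\alpha\le n/2$ with conditional probability at least $1-\alpha$. On that event, part (a) gives $\bar S_n^\pi\le6Td/\alpha$. ∎

The next proof is a leave-one-out stability argument, of the kind used for regularized risk minimization by Koren and Levy (2015).

**Lemma A.2.** Let $Y_1,\dots,Y_n$ be independent, bounded, centered vectors in $\mathbb R^d$, and let $D$ be positive semidefinite. Put

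$$Q^D=\max_h\Big\{\sum_i\big(2h'Y_i-(h'Y_i)^2\big)-h'Dh\Big\}.$$

(a) If $D$ is positive definite and $Y_i'D^{-1}Y_i\le1$ for all $i$, then $E[Q^D]\le6d$.

(b) If the $Y_i$ are the contrast vectors of a fixed panel under independent uniform time permutations, then $E[Q^D]\le3Td$.

*Proof.* Replacing $D$ by $D+\varepsilon I$ and letting $\varepsilon\downarrow0$, we may assume that $D$ is positive definite. Put $A=D+\sum_iY_iY_i'$ and $\hat h=A^{-1}\sum_iY_i$. Let $A_{-i}$ and $\hat h_{-i}$ be the same objects without unit $i$, and define

$$b_i=Y_i'\hat h,\qquad\ell_i=Y_i'A_{-i}^{-1}Y_i,\qquad H_i=Y_i'A^{-1}Y_i=\frac{\ell_i}{1+\ell_i}.$$

Then $\sum_ib_i=Q^D$, $\sum_ib_i^2\le Q^D$ and $\sum_iH_i\le d$. The normal equations give $b_i=Y_i'\hat h_{-i}+\ell_i(1-b_i)$. If $\ell_i\le1$, it follows that

$$b_i-b_i^2/2\le Y_i'\hat h_{-i}+\ell_i+\ell_i^2/2\le Y_i'\hat h_{-i}+3H_i. \tag{A.5}$$

(a) Here $\ell_i\le1$ always, and $E[Y_i'\hat h_{-i}]=0$. Summing (A.5) over $i$ gives $E[Q^D]/2\le3d$.

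(b) Generate each permutation as a uniform permutation followed by an independent uniform cyclic shift, and condition on the first factors. The $Y_i$ remain independent and centered, and each is uniform on a list of $T$ vectors.

Let $E_i$ denote expectation over $Y_i$ given the other units. If $\ell_i\le1$ for every vector on the list, (A.5) gives $E_i[b_i-b_i^2/2]\le3E_i[H_i]$. Otherwise $E_i[H_i]\ge1/(2T)$, and

$$E_i[b_i-b_i^2/2]\le1/2\le TE_i[H_i].$$

Taking expectations and summing gives $E[Q^D]\le2\max\{3,T\}d\le3Td$. ∎

**Lemma A.3.** Fix $T$, and write $k'=\lfloor k-k^{2/3}\rfloor$. Let $k_n,m_n\to\infty$ be integers with $m_n=o(n)$ and $m_n\le m(k_n',T)$ for large $n$. There is a $P\in\mathbf P_0^+$ with continuous marginal CDFs such that, along a subsequence,

$$P(m_n/4<Q_{n,k_n}<n)\to1.$$

*Proof.* *Step 1. Thin measures.* Call an atomless probability measure on $\mathbb R$ *thin* if it charges $O(\sqrt k)$ cells of $\mathcal U_k$. Finite mixtures of thin measures are thin.

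Every open interval carries a thin measure. To see this, perform a Cantor construction inside the interval. At generation $r$, choose two disjoint nondegenerate closed intervals inside each interval of the previous generation, of length at most $2^{-r}$ and avoiding $\mathcal U_{4^r}$. Give each of them mass $2^{-r}$. The limit measure is atomless. For $4^{r-1}<k\le4^r$, it charges at most $2^r\le2\sqrt k$ cells of $\mathcal U_k$.

Let $\nu_1,\nu_2,\dots$ be thin measures, one in each open interval with rational endpoints. Let $\Gamma_j$ be the $T$-fold product of $(\nu_1+\dots+\nu_j)/j$. Let $\Gamma_0$ be the law of $(\xi,\dots,\xi)$ with $\xi\sim\nu_1$.

*Step 2. The distribution.* We construct

$$P=p\,\Gamma_0+\sum_{j\ge1}(\varepsilon_jR_j+\eta_j\Gamma_j)$$

in stages, so that every component has equal thin marginals. Put $n_0=1$.

At stage $j$, call a cell *free* if it is not charged by the marginals of $\Gamma_0$, or of $R_i$ and $\Gamma_i$ with $i<j$. For large $n$, at least $k_n'+1$ cells of $\mathcal U_{k_n}$ are free. Choose $n_j>n_{j-1}$ large enough that this holds at $n=n_j$, that Theorem 2.1(b) applies to $m_{n_j}$ draws with $K=k'_{n_j}$, and that

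$$\varepsilon_j:=\frac{m_{n_j}}{2n_j}\le\frac{4^{-j}}{n_{j-1}}.$$

Put $\eta_j=4^{-j}/n_j$.

To define $R_j$, take $R$ from Theorem 2.1(b) with $K=k'_{n_j}$, and identify its states with distinct free cells. Fix a thin measure inside each of these cells. Draw a cell path from $R$, and then draw each coordinate from the measure in its cell. The marginals of $R_j$ are equal and thin.

Since $\sum_j(\varepsilon_j+\eta_j)\le2/3$, the remaining mass satisfies $p\ge1/3$. The marginals of $P$ are equal and atomless. On any finite grid, $\Gamma_j$ charges every cell path for large $j$. Hence $P\in\mathbf P_0^+$.

*Step 3. Samples of size $n=n_j$.* The expected number of units drawn from $\Gamma_j$ or from later stages is at most

$$4^{-j}+2\sum_{i>j}4^{-i}\to0.$$

With probability tending to one, there are no such units, and there is at least one stayer from $\Gamma_0$. As in the proof of Theorem 3.1, with probability tending to one the number of draws from $R_j$ lies in $(m_n/4,3m_n/4)$, and their underlying paths satisfy (2.3).

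On these events, choose functions $f_t$ on the selected free cells with $\sum_tf_t\equiv0$, such that $g(x)=\sum_tf_t(x_t)$ equals one at every draw from $R_j$. Extend each $f_t$ by zero to the other cells. Then $g$ is a contrast on $\mathcal U_{k_n}$ that vanishes at all other units. Equation (2.1) gives $Q_{n,k_n}>m_n/4$, and the stayer gives $Q_{n,k_n}<n$. ∎
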